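# Square Dissipative Models Converge at Rate 1/N and No Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

The dissipative projection of Okamoto and Kojima produces *square* models, in which the number of dissipation channels equals the number of inputs. We determine how well extra states can compensate for this restriction. We construct a smooth plant of arbitrarily small gain, consisting of a two-state linear filter and a static output map, for which the best square model with $N$ states has worst-case error $\Theta(1/N)$. The error is taken over all inputs and all model states. The lower bound holds for every radially unbounded storage function and does not depend on network sizes or Lipschitz constants. In particular, no reachable square model of finite dimension realizes the plant. The lower bound follows from a degree argument on a space of paths, and the upper bound from an explicit construction.

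## 1 Introduction

A dissipative system stores no more energy than it is supplied with. For the supply rate that certifies an $\mathscr L_2$ gain of at most one, the nonlinear Kalman–Yakubovich–Popov (KYP) lemma expresses this as

$$
\dot V=\underbrace{|u|^2-|y|^2}_{\text{supply}}-\underbrace{|\ell+Wu|^2}_{\text{dissipation}} .
$$

Here $u\in\mathbb R^m$, and $\ell$ and $W$ are functions of the state with $q$ rows.

Okamoto and Kojima (2025) project neural dynamics onto the solutions of this identity with $q=m$. They state that the resulting subspaces cover all dissipative dynamics as $\ell$ and $V$ vary. For linear systems, the Riccati equation supports this choice of $q$. For nonlinear systems, one might expect a larger latent state to repair any deficiency.

We measure how much a larger state can repair. When $q=m$, every state has an input that dissipates nothing. Following these inputs backward in time reconstructs, from the present state alone, a past that required no more supply than the true past. If a $k$-parameter family of pasts cannot be compressed without extra supply, the model therefore needs $k$ states.

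This paper makes three contributions:

1. We exhibit two-state plants of arbitrarily small gain on which every square model with $N$ states has error at least $c/N$.
2. We construct square models with error $O(1/N)$ for these plants, and $O(\log N/N)$ for a class of plants containing them.
3. We deduce that these plants have no reachable square realization in any dimension, so the covering statement above fails.

## 2 Related Work

**Learning Dissipative Dynamics.** Manek and Kolter (2019) introduced projections that enforce stability. Kojima and Okamoto (2022) project onto the Hamilton–Jacobi *inequality*. The input-output stable projection of Okamoto and Kojima (2025) enforces the corresponding *equality*, whose cost we study.

**Factorization and Storage Functions.** A stable minimal linear system of gain below one is itself a square model (Willems 1971). Nonlinear inner-outer factorization starts from a smooth solution of a Hamilton–Jacobi equation (Ball, Petersen, and van der Schaft 2004). Such solutions correspond to invariant Lagrangian manifolds (van der Schaft 1991), and smoothness can be lost when those manifolds fold (Day 1998). Rosier and Sontag (2000) separate regularity classes of storage functions. These obstructions concern exact certificates on a given state space. We know of no earlier bound that allows both an arbitrary state space and an approximation error.

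**Lossless Approximation.** Sandberg, Delvenne, and Doyle (2011) approximate dissipative systems by lossless ones. They give upper bounds on finite horizons from a chosen initial state, including a nonlinear construction with one precharged energy state. Our bounds are two-sided and uniform in time and initial state.

**Path Spaces.** We use the broken extremals of Morse theory (Milnor 1963) and the viewpoint of generating families, whose Morse indices record conjugate points (see Mazzucchelli 2015). Topological lower bounds for continuous parametrizations appear in DeVore, Howard, and Micchelli (1989). The interpolation in Appendix D was suggested by the doubling construction of Guillermou (2023), although we use no sheaf theory.

## 3 Background

A model of order $N$ has the form

$$
\dot\xi=F(\xi)+G(\xi)u,\qquad \hat y=\hat h(\xi),\qquad \xi\in\mathbb R^N .
$$

A *trajectory* is an absolutely continuous solution on a compact interval with a bounded measurable input.

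**Proposition 1 (Nonlinear KYP lemma; Hill and Moylan 1976).** A $C^1$ function $V$ satisfies $\dot V\le|u|^2-|\hat y|^2$ for all $(\xi,u)$ if and only if there are $\ell$ and $W$, with some number $q$ of rows, such that

$$
\nabla V^{\mathrm T}F=-|\hat h|^2-|\ell|^2,\qquad G^{\mathrm T}\nabla V=-2W^{\mathrm T}\ell,\qquad W^{\mathrm T}W=I_m .
$$

For $q=m$, the matrix $W$ is orthogonal and can be absorbed into $\ell$.

**Definition 2 (Square model).** A model is *square* if there are $\ell:\mathbb R^N\to\mathbb R^m$ and a radially unbounded $C^1$ function $V\ge0$ with $V(0)=0$ such that

$$
\nabla V^{\mathrm T}F=-|\hat h|^2-|\ell|^2,\qquad G^{\mathrm T}\nabla V=-2\ell. \tag{1}
$$

We require that $\hat h$ is continuous, that $F,G,\ell$ are locally Lipschitz on $\{\hat h\ne0\}$, and that every input has a trajectory from $\xi=0$.

Wherever $\nabla V\neq0$, equations (1) describe exactly the image of the input-output stable projection of Okamoto and Kojima (2025) with unit gain. By (1), $\nabla V=0$ implies $\hat h=0$. The definition therefore permits the singularities caused by their division by $|\nabla V|^2$. It also permits ReLU networks. Every trajectory satisfies

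$$
\dot V=|u|^2-|\hat y|^2-|v|^2,\qquad v\triangleq u+\ell(\xi). \tag{2}
$$

## 4 Method

### 4.1 Approximation Framework

We consider plants

$$
\dot x=-x+u,\qquad y=h(x)\triangleq(\mu x,\ \eta(x)),\qquad x,u\in\mathbb R^m. \tag{3}
$$

Here $\mu>0$, the scalar function $\eta$ is smooth with compact support in $\mathbb R^m\setminus\{0\}$, and $|h(x)|\le\gamma|x|$ for some $\gamma<1$. Such a plant is reachable, observable and contracting, and its gain is at most $\gamma$.

**Definition 3 (Accuracy).** A model is *$\varepsilon$-accurate* if, for each of its trajectories, some plant trajectory with the same input satisfies $|y(t)-\hat y(t)|\le\varepsilon$ at all times. We write $\mathcal E_N$ for the infimum of such $\varepsilon$ over square models of order at most $N$.

Okamoto and Kojima state the KYP lemma for systems that are reachable from the origin. Every trajectory of a reachable model is the tail of one starting at the origin. Such a model is thus $\varepsilon$-accurate as soon as all its zero-state responses are within $\varepsilon$ of the plant's.

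Unless stated otherwise, constants depend only on the plant.

### 4.2 Supply as Path Length

Put $d(x)\triangleq|x|^2-|h(x)|^2\ge(1-\gamma^2)|x|^2$. Along the plant,

$$
|u|^2-|y|^2=\frac{\mathrm d}{\mathrm dt}|x|^2+|\dot x|^2+d(x). \tag{4}
$$

We have $|\dot x|^2+d\ge2\sqrt d\,|\dot x|$, with equality when $|\dot x|^2=d$. Up to boundary terms, the least supply needed to trace a curve is therefore its length in the metric $2\sqrt d\,|\mathrm dx|$.

An accurate model inherits this relation. Let $\hat x(\xi)$ be the first $m$ components of $\hat h(\xi)/\mu$, and put $E\triangleq V-|\hat x|^2$.

**Lemma 4 (Energy balance).** Let $(u,\xi)$ be a trajectory of an $\varepsilon$-accurate square model, with $\varepsilon\le1$. Let $X$ be the plant trajectory with input $u$ that initially equals $\hat x(\xi)$. Then, at all times,

$$
|X-\hat x(\xi)|+|h(X)-\hat h(\xi)|\le C\varepsilon .
$$

On every subinterval $[t,t']$ on which $|\hat x(\xi)|\le2$,

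$$
E(\xi(t'))-E(\xi(t))+\int_t^{t'}|v|^2=\int_t^{t'}\big(|\dot X|^2+d(X)\big)+O\big(\varepsilon(1+t'-t)\big). \tag{5}
$$

*Proof.* See Appendix A.

### 4.3 Incompressible Paths

We use a metric in which a path can circle a ring $k$ times, passing a small obstacle on either side in each lap. These choices form a $k$-cube of paths. Compressing the cube requires an amount of extra length that does not shrink with $k$.

For a positive function $n$ on $\mathbb C$, write $\operatorname{Len}=\int n\,|\mathrm dz|$. The *final sojourn* of a path that ends in a closed disc $D$ is its longest terminal piece contained in $D$.

**Lemma 5 (Incompressible paths).** For every $\nu\in(0,1/10)$ there are constants $R,\rho,C>0$ and $\delta\in(0,R/4)$, and a smooth function $n:\mathbb C\to[1,1+5\nu]$, with the following property.

Let $D=\{|z|\le R\}$, let $k\ge1$ and $I=[-\rho,\rho]^k$, and let $A\in\mathbb C$ satisfy $\big||A|-R\big|\le\delta$. There are a point $Z$ with $|Z|<3R/4$ and paths $\Gamma_a$, $a\in I$, from $A$ to $Z$. They lie in $\{|z|\le3R/2\}$, have length at most $Ck$, and consist of regular arcs depending smoothly on $a$.

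Suppose that rectifiable paths $z_{a,\lambda}:[-T,0]\to\mathbb C$ depend continuously on $(a,\lambda)\in I\times[0,1]$ in the uniform norm, and satisfy the following conditions.

- **(a)** Each path ends within $\delta$ of $Z$ and is not contained in $D$. Its final sojourn has length at most $\operatorname{Len}\Gamma_a+\delta$.
- **(b)** A terminal piece of $z_{a,1}$ is uniformly within $\delta$ of a parametrization of $\Gamma_a$.
- **(c)** The path $z_{a,0}$ is a continuous function of $\alpha(a)$, for some continuous $\alpha:I\to\mathbb R^N$.

Then $N\ge k$.

*Proof.* See Appendix B.

## 5 Result

Call a plant *acute* if $x\cdot x'>0$ for all $x,x'\in\operatorname{supp}\eta$.

### 5.1 Lower Bound

**Theorem 6.** For every $\gamma\in(0,1)$ there are an acute plant (3) with $m=2$ and gain at most $\gamma$, and a constant $c>0$, such that $\mathcal E_N\ge c/N$ for all $N\ge1$.

*Proof.* See Appendix C.

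The model only has to certify gain one, while $\gamma$ is arbitrarily small. No fixed safety factor on the gain therefore removes the obstruction.

### 5.2 Upper Bound

**Theorem 7.** For every plant (3) and every sufficiently small $\varepsilon>0$, there is a smooth $\varepsilon$-accurate square model of order $O(\varepsilon^{-1}\log\varepsilon^{-1})$. For an acute plant, order $O(\varepsilon^{-1})$ suffices. In both cases the zero-state responses of model and plant also differ by at most $\varepsilon$, for all inputs and times.

*Proof.* See Appendix D.

### 5.3 Consequences for the Projection

**Corollary 8.** The plants of Theorem 6 satisfy $\mathcal E_N=\Theta(1/N)$. Every reachable square model of order $N$ has worst-case zero-state error at least $c/N$ on them.

*Proof.* Combine the two theorems with the observation after Definition 3. ∎

In particular, no locally Lipschitz $\ell$ solves (1) for these plants in their own coordinates. Radial unboundedness is automatic there, since integrating (2) with $u=0$ gives $V\ge\mu^2|x|^2/2$.

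By (4), however, the same plants satisfy Proposition 1 with $V=|x|^2$, $\ell=(-x,\sqrt d)$ and $q=m+1$. They also satisfy the inequality used by Kojima and Okamoto (2022). One more channel thus gives zero error with two states, whereas square models need on the order of $1/\varepsilon$ states for error $\varepsilon$.

## 6 Conclusion

Latent states compensate for the choice $q=m$ at rate exactly $1/N$ on a family of smooth, contracting, two-state plants. Keeping the slack in the Hamilton–Jacobi inequality avoids this cost.

The results have three limitations. First, accuracy is required from all model states, so Theorem 6 does not bound the zero-state error of a model that is not reachable. Second, the models of Theorem 7 are not claimed to be reachable. Their storage functions may have further critical points, where (1) holds but the projection formula is undefined. Third, the constants are not optimized. The single-input case, and whether the logarithm is needed for plants that are not acute, remain open.

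## Appendix A. Proof of the Energy Balance

Accuracy provides a plant trajectory $x$ with $|h(x)-\hat h(\xi)|\le\varepsilon$. Hence $|x-\hat x(\xi)|\le\varepsilon/\mu$. The difference $X-x$ is initially at most $\varepsilon/\mu$ in norm and decays exponentially. Since $h$ is globally Lipschitz, the first claim follows. For (5), integrate (2), replace $\hat y$ by $h(X)$, apply (4), and replace $X$ by $\hat x(\xi)$ in the boundary terms. ∎

## Appendix B. Proof of the Incompressible Paths Lemma

Fix $\nu$. We take $\rho$ sufficiently small in terms of $\nu$, and $R=4M$ for an integer $M\ge\rho^{-2}$. The constants in $O(\cdot)$ below do not depend on $\rho$, $R$ or $k$.

**The metric.** Put $P=R/2$, and use the coordinates

$$
w=\frac{z-(P-i)}{i}=e^\zeta,\qquad \zeta=s+i\theta .
$$

The point $P$ is $w=1$, and its lifts are $\zeta_j=2\pi i(j-1)$. Let $b=e^{2\rho}$. Choose a smooth nonincreasing function $n_0$ of $|w|$, constant near $w=0$, such that:

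- $1\le n_0\le e^{3\nu}$, and $n_0=1$ for $s\ge3\rho$;
- $n_0\ge be^{-s}$ for $s\ge-\nu$, with equality for $-\nu\le s\le\rho$.

Let $\beta(t)=e^{-1/(1-t)}$ for $t<1$, and $\beta(t)=0$ otherwise. Define

$$
n\,|\mathrm dz|=n_0\,|\mathrm dz|+\Lambda\,|\mathrm d\zeta|,\qquad 
\Lambda=\nu\sum_{j\in\mathbb Z}\beta\big(|\zeta-\zeta_j|^2/\rho^2\big).
$$

We call the second term the *obstacle*. We have $1\le n\le1+5\nu$, and $n=1$ for $|w|\ge2$.

Repeat this perturbation around the $M$ rotations of the centre $P-i$ about the origin by multiples of $2\pi/M$. The centres are at least $8$ apart, so the copies are disjoint. By symmetry we may assume $|\arg A|\le\pi/M$.

Let $Z$ be the point $w=-1$, with lift $\zeta_*=(2k-1)\pi i$, and let $K=\{|w|\le e^{-\nu}\}$. Put

$$
B=\int_{-\rho}^{\rho}\nu\beta(t^2/\rho^2)\,\mathrm dt,\qquad \delta=\frac B{100},\qquad L_k=\frac R2+(2k-1)\pi b+kB .
$$

For fixed $\nu$, the number $\delta$ is a constant multiple of $\rho$, and $2\delta<\rho$.

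**The paths.** The path $\Gamma_a$ first follows straight segments from $A$ to $A'=(R+2\delta)A/|A|$, then to $P+3$, and then to the point $\zeta=a_1-i\rho$. It continues along the polygon in the $\zeta$-plane with vertices

$$
\zeta_1+a_1-i\rho,\ \ \zeta_1+a_1+i\rho,\ \ \dots,\ \ \zeta_k+a_k-i\rho,\ \ \zeta_k+a_k+i\rho,\ \ \zeta_* .
$$

The first two segments lie where $n=1$. Their total length is at most $R/2-3+5\delta+O(1/R)$.

The third segment joins $w=1-3i$ to $w=e^{a_1-i\rho}$ and has Euclidean length $3-\rho+O(\rho^2)$. It lies in the sector $-\pi/2\le\arg w\le-\rho$, where the obstacle vanishes, and it misses the other copies. It also lies in $\operatorname{Re}w\ge1-2\rho$. Hence $n-1$ is $O(\rho)$ on it and vanishes outside a piece of length $O(\sqrt\rho)$. Its length is therefore $3-\rho+O(\rho^{3/2})$.

On the polygon, $n_0|\mathrm dz|=b|\mathrm d\zeta|$. Put $a_{k+1}=0$. Each slanted edge has $\theta$-extent at least $3$, so its $\zeta$-length exceeds that extent by at most $(a_{j+1}-a_j)^2/6$. The $n_0$-length of the polygon is thus at most $b((2k-1)\pi+\rho)+|a|^2$.

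Finally, $\beta(t+t')\le e^{-t'}\beta(t)$ for $t,t'\ge0$. The $j$th obstacle therefore contributes at most $Be^{-a_j^2/\rho^2}\le B(1-a_j^2/(2\rho^2))$. Summing these estimates gives, for small $\rho$,

$$
\operatorname{Len}\Gamma_a\le L_k+6\delta-25\delta\,|a|^2/\rho^2. \tag{6}
$$

**Marked paths.** Call a rectifiable path from $\partial D$ to $Z$ *marked* if it avoids $\operatorname{int}K$ and its lift ending at $\zeta_*$ passes through all of $\zeta_1,\dots,\zeta_k$.

*Claim.* A marked path has length at least $L_k$. If its length is at most $L_k+9\delta$, then it avoids $K$ and does not return to $\partial D$ after reaching $\{|z|\le3R/4\}$.

To prove this, note that the lift enters $k$ disjoint obstacle discs, reaches their centres and leaves them. This contributes at least $kB$. Split the path at its first visit to $\{\zeta_1,\dots,\zeta_k\}$. The first part has Euclidean length at least $R/2$. The second part visits $\zeta_1$ and ends at $\zeta_*$, so its $\zeta$-length is at least $(2k-1)\pi$. Since $n_0|\mathrm dz|$ dominates both $|\mathrm dz|$ and $b|\mathrm d\zeta|$ along the path, the total length is at least $L_k$.

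Now suppose the length is at most $L_k+9\delta$. Then each part exceeds its lower bound by at most $9\delta$. The first visits to the $\zeta_j$ occur in increasing order, since a reversal adds at least $2\pi$. Each leg between consecutive points of $\zeta_1,\dots,\zeta_k,\zeta_*$ exceeds its chord by at most $9\delta$, and the chord is at most $2\pi$. Thus $|s|=O(\sqrt\delta)<\nu$ on the second part.

A point $Y$ of the first part satisfies $R-|Y|+|Y-P|\le R/2+9\delta$. If $Y\in K$, this gives

$$
|Y-P|-\operatorname{Re}(Y-P)\le9\delta+O(1/R).
$$

On $K$ we have $|\operatorname{Im}Y|\ge\nu/2$ and $|Y-P|\le2$, so the left side is at least $\nu^2/16$. This is impossible for small $\rho$. A return to $\partial D$ from $\{|z|\le3R/4\}$ would give the first part length at least $R$. The claim follows.

**Signed distances.** Consider continuous paths $z:[-T,0]\to\mathbb C$ that end within $\delta$ of $Z$. To *complete* such a path is to append the segment to $Z$, which has length at most $2\delta$.

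Let $\mathcal O$ be the relatively open set of these paths for which there are times $\tau<\sigma$ with

$$
|z(\tau)|>R,\qquad |z|>3R/4\ \text{ on }[\tau,\sigma],\qquad z([\sigma,0])\subset\operatorname{int}D\setminus K .
$$

For $z\in\mathcal O$, lift $z|_{[\sigma,0]}$ so that it ends near $\zeta_*$. For $1\le j\le k$, set

$$
\Psi_j(z)=\pm\min\big\{1,\ \operatorname{dist}(\zeta_j,\zeta([\sigma,0]))\big\}.
$$

When the distance is positive, the sign is fixed as follows. Continue $\arg(\zeta(t)-\zeta_j)$ from its value in $(-\pi/2,\pi/2)$ at $t=\sigma$. Its final value lies in $(0,\pi)+2\pi\mathbb Z$. The sign is positive exactly when that value lies in $(0,\pi)$.

Between two admissible choices of $\sigma$, the path has $|z|>3R/4$ and hence $s>1$. Thus $\Psi$ does not depend on the choice. The same $\tau,\sigma$ serve all nearby paths, so $\Psi:\mathcal O\to\mathbb R^k$ is continuous.

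Put $\psi_\lambda(a)=\Psi(z_{a,\lambda})$ on the relatively open set $\Omega=\{(a,\lambda):z_{a,\lambda}\in\mathcal O\}$.

**Compactness of the zeros.** Suppose $\psi_\lambda(a)=0$. The piece of $z_{a,\lambda}$ after its last visit to $\partial D$ is marked once completed. By (a), (6) and the claim,

$$
L_k\le L_k+9\delta-25\delta|a|^2/\rho^2 .
$$

Hence $|a|\le3\rho/5$, and no zero lies over $\partial I$.

Next, let $z=z_{a,\lambda}$ be a limit of paths of the family that are zeros of $\Psi$. Let $[t_0,0]$ be its final sojourn. Along a subsequence, the last visits of the approximating paths to $\partial D$ converge to a time $t'\ge t_0$. The completion of $z|_{[t',0]}$ is marked, because the defining conditions pass to uniform limits.

The completed final sojourn has length at most $L_k+9\delta$, so $z|_{[t_0,t']}$ has length at most $9\delta$ and stays near $\partial D$. The whole completed final sojourn is therefore marked. By the claim, it avoids $K$ and stays in $\{|z|>3R/4\}$ until its last visit to $\partial D$.

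Since $z$ is not contained in $D$, we can choose $\tau$ just before $t_0$ with $|z(\tau)|>R$. Choosing $\sigma$ just after the last visit to $\partial D$ shows that $z\in\mathcal O$. Continuity gives $\Psi(z)=0$. Thus the zero set of $\psi$ in $\Omega$ is compact.

**Degree.** By (b), every $z_{a,1}$ lies in $\mathcal O$: take for $\tau$ and $\sigma$ the times at which $\Gamma_a$ reaches $A'$ and $\{|z|=7R/8\}$.

Suppose $|a_j|=\rho$. The lift of $\Gamma_a$ stays at distance at least $\rho$ from $\zeta_j$. It crosses the line $\theta=\operatorname{Im}\zeta_j$ exactly once, at $\zeta_j+a_j$. Its final argument therefore lies in $(0,\pi)$ if $a_j>0$, and in $(-2\pi,-\pi)$ if $a_j<0$. The lift of $z_{a,1}$ is within $2\delta<\rho$ of this lift, so $\Psi_j(z_{a,1})$ has the sign of $a_j$. The linear homotopy from $\psi_1$ to the identity thus has no zero on $\partial I$, and $\psi_1$ has degree one.

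We now use generalized homotopy invariance (Lloyd 1978). If a continuous map from a bounded relatively open subset of $\mathbb R^k\times[0,1]$ to $\mathbb R^k$ has a compact zero set, then all its slices have the same degree at zero. Hence $\psi_0$ has degree one on a bounded open set $U$ that contains its zeros and whose closure lies in its domain. Every sufficiently small uniform perturbation of $\psi_0$ on $\overline U$ therefore has a zero.

By (c), $\psi_0=\varphi\circ\alpha$ on $\overline U$, with $\varphi$ continuous on the compact set $\alpha(\overline U)\subset\mathbb R^N$. Approximate $\varphi$ uniformly by a polynomial map. If $N<k$, the image of this map has measure zero in $\mathbb R^k$, so an arbitrarily small translate of it has no zero. This contradiction proves $N\ge k$. ∎

## Appendix C. Proof of the Lower Bound

**The plant.** Put $\mu=\gamma/2$. Choose $\nu\in(0,1/10)$ with $(1-\gamma^2)(1+5\nu)^2<1-\mu^2$, and apply Lemma 5. Identify $\mathbb R^2$ with $\mathbb C$, and define

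$$
\Phi(z)=\sqrt{1+z/(4R)}\quad(|z|<4R),\qquad D_j=\Phi(\{|z|\le jR\})\quad(j=1,2,3).
$$

The set $D_3$ lies in $\{|\arg x|<\pi/4,\ 1/4\le|x|^2<2\}$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $D_2$ and supported in $D_3$. Set

$$
\eta(x)=\chi(x)\,|x|\sqrt{1-\mu^2-(1-\gamma^2)\,n(\Phi^{-1}x)^2}.
$$

This defines an acute plant with $|h(x)|\le\gamma|x|$. On $D_2$ we have $d=(1-\gamma^2)n^2|x|^2$. Since $|x||\mathrm dx|=|\mathrm dz|/(8R)$,

$$
2\sqrt d\,|\mathrm dx|=c_1\,n\,|\mathrm dz|,\qquad c_1=\frac{\sqrt{1-\gamma^2}}{4R}. \tag{7}
$$

Consider an $\varepsilon$-accurate square model of order $N$, and put $k=N+1$. We derive a contradiction from $\varepsilon\le c_2/k$, where $c_2$ is a sufficiently small constant.

**The starting state.** Let $\Sigma$ be the set of states for which $\hat x(\xi)$ lies in $\Phi(\{||z|-R|\le\delta\})$. Apply the input $u(t)=(1+t,0)$ on $[0,1]$, starting from $\xi=0$. By Lemma 4, $\hat x$ moves from $0$ to within $C\varepsilon$ of $\Phi(0)=1$, so the state passes through $\Sigma$. By (2), $V\le3$ throughout.

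Since $\Sigma$ is closed and $V$ is radially unbounded, $E$ attains a minimum $e_0\le3$ on $\Sigma$, at some state $\xi_*$. Use $A=\Phi^{-1}(\hat x(\xi_*))$ in Lemma 5.

**Forward trajectories.** Parametrize $X_a=\Phi\circ\Gamma_a$ on $[-T_a,0]$ so that $|\dot X_a|^2=d(X_a)$. Then $T_a\le Ck$. Drive the model from $\xi_*$ with $u_a=\dot X_a+X_a$, and call the solution $\xi_a$. Lemma 4 keeps $\hat x(\xi_a)$ in $D_2$, and (2) bounds $V(\xi_a)$. The solution thus stays in a compact subset of $\{\hat h\ne0\}$, and it exists uniquely up to time $0$.

Put $\alpha(a)=\xi_a(0)$ and $v_a=u_a+\ell(\xi_a)$, extended by zero before $-T_a$. The times $T_a$ are continuous in $a$. The inputs $u_a$ are uniformly bounded and continuous in $a$ in $L^1$. By Gronwall's inequality, $\alpha$ is continuous, and the $v_a$ are also uniformly bounded and continuous in $L^1$. Equations (5) and (7) give

$$
E(\alpha(a))+\|v_a\|_{L^2}^2\le e_0+c_1\operatorname{Len}\Gamma_a+C\varepsilon k. \tag{8}
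$$

**Backward trajectories.** Let $T=C_1k>\max_aT_a$, with $C_1\ge1$ to be fixed below. Every state in $\hat x^{-1}(D_3)$ starts a trajectory, so Lemma 4 bounds $|\hat h|^2$ on this set by a constant $C_h$. Put

$$
V_1=\max_a\big(V(\alpha(a))+\|v_a\|_{L^2}^2\big)+C_hT .
$$

Choose a smooth $\vartheta:\mathbb R^N\to[0,1]$ with compact support in $\hat x^{-1}(\operatorname{int}D_3)$, equal to one on the compact set $\{\hat x\in D_2,\ V\le V_1\}$. For $\lambda\in[0,1]$, put $u=\lambda v_a-\ell(\xi)$ and solve on $[-T,0]$ first for $\xi$ and then for $X$:

$$
\begin{aligned}
\dot\xi&=\vartheta(\xi)\,\big(F(\xi)+G(\xi)u\big),& \xi(0)&=\alpha(a),\\
\dot X&=\vartheta(\xi)\,(-X+u),& X(-T)&=\hat x(\xi(-T)).
\end{aligned}
$$

The cutoff makes the first equation globally Lipschitz. Both solutions therefore exist and depend continuously on $(a,\lambda)$.

Zeros of $\vartheta$ are rest points and $\vartheta(\alpha(a))=1$, so $\vartheta(\xi(t))>0$ throughout. After a change of time, $(\xi,X)$ is a pair of trajectories as in Lemma 4. Hence $|X-\hat x(\xi)|\le C\varepsilon$, and $z_{a,\lambda}\triangleq\Phi^{-1}\circ X$ is well defined.

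By (2), $\dot V\ge-C_h-|v_a|^2$, so $V(\xi)\le V_1$ throughout. Consequently $\vartheta(\xi)=1$ whenever $X\in D_1$. The same bound shows that $\vartheta=1$ along $\xi_a$.

**The three conditions.** For $\lambda=0$, the construction depends continuously on $\alpha(a)$ alone, which is (c). For $\lambda=1$, uniqueness gives $\xi=\xi_a$ on $[-T_a,0]$. There $|X-X_a|\le C\varepsilon$, which gives (b). For every $\lambda$, the endpoint $X(0)$ is within $C\varepsilon$ of $\hat x(\alpha(a))$, and hence of $\Phi(Z)$.

Let $[t_0,0]$ be the final sojourn of $X$ in $D_1$. On this interval $\vartheta=1$ and $v=\lambda v_a$. By (5) and (8),

$$
\int_{t_0}^0\big(|\dot X|^2+d(X)\big)\le c_1\operatorname{Len}\Gamma_a+e_0-E(\xi(t_0))+C\varepsilon T, \tag{9}
$$

where $C$ does not depend on $C_1$.

We have $E(\xi(t_0))\ge-2$, and $d\ge d_0>0$ on $D_1$. Thus $d_0|t_0|\le Ck+C\varepsilon T$. Fixing $C_1$ large, and then $c_2$ small, gives $|t_0|<T$. The path $X$ is therefore not contained in $D_1$, and $X(t_0)\in\partial D_1$.

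It follows that $\xi(t_0)\in\Sigma$, so $E(\xi(t_0))\ge e_0$. By (7) and (9), the final sojourn of $z_{a,\lambda}$ has length at most $\operatorname{Len}\Gamma_a+C\varepsilon k$. For small $c_2$, this proves (a).

Lemma 5 now gives $N\ge N+1$, a contradiction. Hence $\mathcal E_N\ge c_2/(N+1)\ge c_2/(2N)$. ∎

## Appendix D. Proof of the Upper Bound

Auxiliary notation is local to this appendix. It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon\le1/2$.

Put $\omega=\sqrt{1-\mu^2}$, so that $d=\omega^2|x|^2-\eta^2$. Choose $r_0,r_1>0$ such that $\mathcal S\triangleq\operatorname{supp}\eta$ lies in $\{r_0\le|x|\le r_1\}$. Let $M_0=\omega r_1^2$ and $M=M_0+4$.

**A finite-dimensional action.** For a path $\phi$, put $r=\dot\phi-\omega\phi$. Consider the action

$$
\int\big(|r|^2-\eta(\phi)^2\big)=\int\big(|\dot\phi|^2+d(\phi)\big)-\big[\omega|\phi|^2\big]_{\text{start}}^{\text{end}} .
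$$

Its extremals satisfy $\dot r=-\omega r-\eta\nabla\eta$ and conserve $H=|\dot\phi|^2-d(\phi)$.

The Hessian of $d$ is bounded. By Poincaré's inequality, there is $\tau>0$ such that the action on $[0,\tau]$ is uniformly strictly convex for fixed endpoints $x',x''$. Its minimum $a(x',x'')$ is then smooth, with $\nabla_{x'}a=-2r(0)$ and $\nabla_{x''}a=2r(\tau)$.

Let $T=k\tau$. For $z=(z_1,\dots,z_k)\in\mathbb R^{mk}$, set

$$
x_k=x,\qquad x_{i-1}=e^{-\omega\tau}(x_i-z_i),\qquad J(x,z)=M_0+\sum_{i=1}^ka(x_{i-1},x_i).
$$

The minimum of $\int|r|^2$ over step $i$ is $|z_i|^2/g$, where $g=(e^{2\omega\tau}-1)/(2\omega)$. With $C_T=2+T\max\eta^2$, it follows that

$$
|z|^2/g-C_T\le J(x,z)\le|z|^2/g+M_0. \tag{10}
$$

Let $\phi$ be the broken extremal through the $x_i$. The derivative of $\omega(|\phi|^2-r_1^2)_+$ is at most $|\dot\phi|^2+d$ where $|\phi|>r_1$, and vanishes almost everywhere else. Hence

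$$
J(x,z)\ge\int_{\{t:\,|\phi(t)|\le r_1\}}\big(|\dot\phi|^2+d(\phi)\big)\ge0. \tag{11}
$$

**Critical points of moderate action.** Suppose that $\nabla_zJ=0$ and $J<M/\varepsilon$. Then $\phi$ is an unbroken extremal with $r(0)=0$, and $\nabla_xJ=2r(T)$. In particular, $H=\eta(\phi(0))^2\in[0,C]$. The equation for $r$ gives $|r|\le C$.

We choose $T$ so that every such point satisfies $H\le\varepsilon^2$ or $|x|\ge1/\varepsilon$. Assume that neither holds. Then $\phi(0)\in\mathcal S$. Outside $\mathcal S$ we have $\ddot\phi=\omega^2\phi$, so an excursion of duration $t$ from $x'$ to $x''$ satisfies

$$
H=\omega^2\,\frac{|x'|^2+|x''|^2-2\,x'\!\cdot x''\cosh\omega t}{\sinh^2\omega t}.
$$

Since $H>\varepsilon^2$, every excursion, including a final one ending at $x$, lasts $O(\log\varepsilon^{-1})$. For an acute plant, $H>0$ bounds the duration of excursions between points of $\mathcal S$ by a constant. Let $\Delta\ge1$ bound the excursions between points of $\mathcal S$. Thus $\Delta=O(\log\varepsilon^{-1})$ in general, and $\Delta=O(1)$ for acute plants.

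The last visit to $\mathcal S$ occurs at a time $T'\ge T-C\log\varepsilon^{-1}$. As $|\phi|^2$ is convex during excursions, $|\phi|\le r_1$ on $[0,T']$. Each subinterval of $[0,T']$ of length $2\Delta$ contains a visit to $\mathcal S$. On such an interval,

$$
r_0^2\le\max|\phi|^2\le2\int\big(|\dot\phi|^2+|\phi|^2\big).
$$

Thus (11) gives $J\ge c\lfloor T'/(2\Delta)\rfloor$. A choice of $k=O(\Delta/\varepsilon)$ makes this contradict $J<M/\varepsilon$.

With this $k$, all the critical points under consideration satisfy

$$
0\le H\le C\varepsilon(\varepsilon+|x|),\qquad |r(T)|\le C\min\{1,\varepsilon+|x|\}. \tag{12}
$$

The second bound uses $|r(T)|\le\omega|x|+\sqrt{H+d(x)}$.

**Removing the other critical points.** Put $J_j(x,z)=J(x,C_T^{-j/2}z)$. By (10), $J_{j+1}\le J_j/2+M_0+1$. For $j\ge0$, define

$$
U_{2j}=J_j+3j,\qquad U_{2j+1}=(1-\varepsilon)J_j+3j+M .
$$

Then $U_{2j+2}\le U_{2j+1}$.

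Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to zero near $0$ and to one near $1$. Introduce one more variable $\sigma$. Set $U=U_0-\sigma$ for $\sigma\le0$, and for integers $i\ge0$ set

$$
U=(1-\chi(\sigma-i))\,U_i+\chi(\sigma-i)\,U_{i+1}-\sigma\qquad(i\le\sigma\le i+1).
$$

This function is smooth. For $\sigma\in[2j,2j+2]$ it is at least $j-2+\frac12\min\{J_j,J_{j+1}\}$. By (10) and (11),

$$
V(x,\zeta)\triangleq(1+\omega)|x|^2+U(x,\zeta),\qquad \zeta=(z,\sigma),
$$

is radially unbounded. Write $p=\nabla_xV$.

For $\sigma\le0$ and for $\sigma\in[2j+1,2j+2]$, we have $\partial_\sigma U\le-1$. For $\sigma\in[2j,2j+1]$,

$$
\partial_\sigma U=-1+\chi'\,(M-\varepsilon J_j),\qquad \nabla_{(x,z)}U=\kappa\,\nabla_{(x,z)}J_j,\qquad \kappa=1-\varepsilon\chi .
$$

Hence $\nabla_\zeta V=0$ forces $\nabla_zJ_j=0$ and $J_j<M/\varepsilon$, so (12) applies. At such a point, $p=2x+2(\omega x+\kappa r(T))$. Using $|\omega x+r(T)|^2=H+d(x)$, we obtain

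$$
\tfrac14|p|^2-p\cdot x+|h|^2=\kappa H+(1-\kappa)\eta^2-\kappa(1-\kappa)|r(T)|^2 .
$$

Since $\eta^2\le C|x|$, there is a constant $C_0$ such that, wherever $\nabla_\zeta V=0$,

$$
\Big|\tfrac14|p|^2-p\cdot x+|h|^2\Big|\le C_0\varepsilon(\varepsilon+|x|),\qquad |p|\le C_0(\varepsilon+|x|). \tag{13}
$$

**Making the equation exact.** Let $L=\max\{1,4C_0/\mu^2\}$. Define $\hat h$ by multiplying $h$ by a smooth cutoff with values in $[0,1]$, equal to zero for $|x|\le2L\varepsilon$ and to one for $|x|\ge3L\varepsilon$. Then $|\hat h-h|\le3L\varepsilon$. Put

$$
\mathcal H=\tfrac14|p|^2-p\cdot x+|\hat h|^2 .
$$

We seek smooth fields $e$ and $b$ with

$$
p\cdot e+\nabla_\zeta V\cdot b=-\mathcal H,\qquad |e|\le C_1\varepsilon. \tag{14}
$$

There are solutions on each of three open sets:

| Open set | $e$ | $b$ |
|---|---|---|
| $\nabla_\zeta V\ne0$ | $0$ | $-\mathcal H\,\nabla_\zeta V/\lvert\nabla_\zeta V\rvert^2$ |
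| $\lvert\mathcal H\rvert<C_1\varepsilon\lvert p\rvert$ | $-\mathcal H\,p/\lvert p\rvert^2$ | $0$ |
| $\lvert x\rvert<2L\varepsilon$ and $\lvert x-p/4\rvert<C_1\varepsilon$ | $x-p/4$ | $0$ |

For a large constant $C_1$, these sets cover the state space. To see this, suppose $\nabla_\zeta V=0$. If $|x|<L\varepsilon$, then (13) places the point in the third set. If $|x|\ge L\varepsilon$, then (13) gives $p\cdot x\ge\mu^2|x|^2/2$, and so $|p|\ge\mu^2|x|/2$. Also $|\mathcal H|\le(2C_0+3L)\varepsilon|x|$, so the point lies in the second set.

The conditions (14) are convex in $(e,b)$. A smooth partition of unity therefore gives a global solution.

**The model.** Define

$$
\dot x=-x+e(x,\zeta)+u,\qquad \dot\zeta=b(x,\zeta),\qquad \hat y=\hat h(x),\qquad \ell=-p/2 .
$$

By (14), this model satisfies (1). Its solutions exist for all forward times, because $\dot V\le|u|^2$.

A global minimizer of $V$ lies only in the third open set. It is therefore an equilibrium with zero output and with $|x|<2L\varepsilon$. Take it as the origin of the model's state space, and subtract the minimum from $V$. The result is a smooth square model of order $m(k+1)+1=O(\Delta/\varepsilon)$.

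Start the plant at the model's initial value of $x$. The difference between the two values of $x$ is the response of the filter in (3) to the input $e$, so it never exceeds $C_1\varepsilon$. Starting both systems at their origins adds at most $2L\varepsilon$. Since $h$ is globally Lipschitz and $|\hat h-h|\le3L\varepsilon$, the outputs differ by $O(\varepsilon)$ in both cases. ∎
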